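# Dual Representation of Monotone Convex Functions on $L^0$ under Lower Semi-continuity Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a function $\psi:L^0\to(-\infty,\infty]$ is convex, monotone and lower semi-continuous in probability if and only if it has a dual representation by bounded non-negative densities under every equivalent probability measure. This removes the monotone continuity hypothesis from the representation formula of Kupper and Svindland. We also obtain bipolar and Kreps–Yan theorems for closed convex monotone sets containing $0$, without integrability assumptions. For the same notion of conjugate, monotonicity cannot be removed as well.<sup>1</sup>

<sup>1</sup>MSC 2020: 46A16, 46A20, 49N15, 91G99. Key words: monotone convex function, duality, separation, bipolar theorem, Kreps–Yan theorem.

## 1 Introduction

Agents who agree on the null events of a market may still disagree on which payoffs are integrable. It is therefore natural to model prices, risk measures and preferences on $L^0$, the space of all random variables with convergence in probability, which depends on the null events only. One would like to describe such functions by expectations under pricing measures. The usual tool is the Fenchel–Moreau theorem, but it does not apply: over an atomless probability space, the only continuous linear functional on $L^0$ is zero.

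The order structure offers a substitute. Brannath and Schachermayer [3] proved a bipolar theorem for closed convex solid subsets of $L^0_+$. Kupper and Svindland [9, theorem 2.1] went on to establish the formula

$$\psi(X)=\sup_{Z\in L^\infty_+}\big(E[ZX]-\psi^*(Z)\big),\qquad X\in L^0,\tag{1.1}$$

for convex, monotone, lower semi-continuous functions which are in addition *monotone continuous*:

$$\lim_{n\to\infty}\psi(X\vee(-n))=\psi(X)\quad\text{whenever $X$ is bounded above and }\psi(X)<\infty.\tag{1.2}$$

This hypothesis ties $\psi$ to its restriction to $L^\infty$, and it is a serious restriction. Even the superhedging price in a one-period market with a single log-normal stock violates it (example 2.10). Later work has carried the bipolar theorem for non-negative random variables to pointwise and non-dominated settings [1, 10], and has studied the subsets of $L^0$ on which the topology is locally convex [6, 7]. To our knowledge, it has not been decided whether (1.1) requires (1.2).

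We prove that it does not. Moreover, the three remaining hypotheses are necessary and sufficient for (1.1) to hold under every equivalent reference measure. The result rests on a separation theorem for arbitrary closed convex monotone subsets of $L^0$, from which we also derive bipolar and Kreps–Yan theorems. In the other direction, we construct a closed subspace whose indicator function violates (1.1), even if all $Z\in L^0$ are admitted.

The difficulty is one of circularity. A point $X$ is easily separated from $C\cap L^1(\mathbb Q)$ for a suitable $\mathbb Q$. However, the separating density may be very small in places, so that further elements of $C$ become integrable and destroy the inequality. No choice of $\mathbb Q$ prevents this in general (example 2.12). We construct the density from bounded non-linear inequalities instead, which make sense for all elements of $C$ at once. The idea of combining a minimax argument with independent random coefficients comes from the factorization theory of Nikishin [12] and Maurey [11]. The new ingredient is an inequality for compound Poisson sums with jumps of both signs.

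Section 2 contains the results: the representation and separation theorems in section 2.1, their consequences for sets in section 2.2, and examples in section 2.3. Section 3 proves the Poisson inequality, and section 4 deduces the separation theorem from it.

## 2 Dual Representation and Separation

We work on an arbitrary probability space $(\Omega,\mathcal F,\mathbb P)$. Topological notions in $L^0$ refer to convergence in probability, and $\mathbb Q\sim\mathbb P$ always denotes an equivalent probability measure. A function $\psi:L^0\to(-\infty,\infty]$ is *monotone* if $X\le Y$ implies $\psi(X)\le\psi(Y)$, and *l.s.c.* if all sets $\{\psi\le k\}$, $k\in\mathbb R$, are closed. Its domain is $\operatorname{dom}\psi:=\{\psi<\infty\}$. A set $C$ is *monotone* if $C-L^0_+\subset C$. The indicator $\delta(\cdot\mid C)$ is $0$ on $C$ and $\infty$ elsewhere.

As in [9], we put $\infty-\infty:=-\infty+\infty:=-\infty$ and $E[Y]:=E[Y^+]-E[Y^-]$ for every $Y\in L^0$. Thus, for $Z\ge0$ and $a\in\mathbb R$,

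$$E[ZY]\le a\iff E[ZY^+]\le E[ZY^-]+a.\tag{2.1}$$

By (2.1), such inequalities for the same $Y$ and different $Z$ may be added. We also have $E[Y+Y']=E[Y]+E[Y']$ if $Y'$ is integrable, or if both negative parts are integrable.

The conjugate of $\psi$ under $\mathbb Q\sim\mathbb P$ is

$$\psi^*_{\mathbb Q}(Z):=\sup_{Y\in L^0}\big(E_{\mathbb Q}[ZY]-\psi(Y)\big),\qquad Z\in L^0,$$

and $\psi^*:=\psi^*_{\mathbb P}$ is the conjugate used in [9]. We always have

$$E_{\mathbb Q}[ZX]-\psi_{\mathbb Q}^*(Z)\le\psi(X).\tag{2.2}$$

Indeed, let $\psi(X)<\infty$. If $E_{\mathbb Q}[ZX]$ is finite, (2.2) follows from the definition. Otherwise its left side is $-\infty$.

Twice we shall use the following fact [4, lemma A1.1].

**(K)** If $(X_n)\subset L^0_+$ has a convex hull which is bounded in probability, then there are $\tilde X_n\in\operatorname{conv}(X_n,X_{n+1},\dots)$ which converge a.s. to an element of $L^0_+$.

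### 2.1 The Representation Theorem

**Theorem 2.1.** *For $\psi:L^0\to(-\infty,\infty]$ the following are equivalent.*

(i) *$\psi$ is convex, monotone and l.s.c.*

(ii) *For every $\mathbb Q\sim\mathbb P$,*

$$\psi(X)=\sup_{Z\in L^\infty_+}\big(E_{\mathbb Q}[ZX]-\psi^*_{\mathbb Q}(Z)\big),\qquad X\in L^0.\tag{2.3}$$

*If these conditions hold and $\operatorname{dom}\psi\neq\emptyset$, then for any given $\xi\in L^0$ the supremum may be restricted to those $Z$ for which $Z\xi\in L^\infty$ and $\psi^*_{\mathbb Q}(Z)\in\mathbb R$.*

**Remark 2.2.** For $\mathbb Q=\mathbb P$, (2.3) is formula (1.1), with the same dual variables and the same conjugate. Under (1.2), it is also shown in [9] that $\psi^*$ can be computed on $L^\infty$ and has $\sigma(L^\infty,L^\infty)$-closed level sets. These two supplements can fail without (1.2), see [9, remark 2.4]. Example 2.12 shows that they can fail for all $\mathbb Q\sim\mathbb P$ simultaneously, even when $\psi(0)=0$. ◇

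**Remark 2.3.** A single measure in (ii) does not suffice for (i). The function $\psi(X)=E[X]\vee0$ satisfies (1.1), as one sees from $Z=0$ and $Z=1$. On an atomless space it is not l.s.c., because $\psi(1-n1_{A_n})=0$ whenever $\mathbb P(A_n)=1/n$. ◇

The main work lies in the next theorem, which is proved in section 4.

**Theorem 2.4.** (i) *Let $D\subset L^0$ be non-empty and convex, let $m>0$, and put $d:=\inf_{Y\in D}E[Y^+\wedge m]$. For every $c<d$ there is $Z\in L^\infty$ with $0\le Z\le1$ such that*

$$E[ZY^+]\ge E[ZY^-]+c\qquad\text{for all }Y\in D.\tag{2.4}$$

(ii) *Let $C\subset L^0$ be non-empty, closed, convex and monotone. For all $X\in L^0\setminus C$ and $\xi\in L^0$ there is $Z$ with $0\le Z\le(1+|X|+|\xi|)^{-1}$ such that*

$$\sup_{Y\in C}E[ZY]<E[ZX].$$

*Proof of theorem 2.1.* Assume (i). Since (i) does not change under an equivalent change of measure, we may take $\mathbb Q=\mathbb P$. If $\psi\equiv\infty$, then $\psi^*(0)=-\infty$ and (2.3) holds. Otherwise fix $X_0\in\operatorname{dom}\psi$ and $X,\xi\in L^0$, and put

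$$\eta:=|X_0|+|X|+|\xi|,\qquad \mathcal Z:=\{Z\in L^\infty_+\mid Z\eta\in L^\infty\}.$$

Then $\mathcal Z$ is a convex cone, and $\psi^*(Z)\ge E[ZX_0]-\psi(X_0)>-\infty$ for $Z\in\mathcal Z$. In view of (2.2), both (ii) and the final assertion follow if we find, for every real $a<\psi(X)$, some $Z\in\mathcal Z$ with

$$E[ZX]-\psi^*(Z)\ge a.\tag{2.5}$$

Adjoin to $\Omega$ a new atom of mass $1/2$, and give $\Omega$ the measure $\mathbb P/2$. The random variables on the enlarged space are the pairs $(Y,s)\in L^0\times\mathbb R$. The set $C:=\{(Y,s)\mid\psi(Y)+s\le0\}$ is non-empty, closed, convex and monotone. If $X'\in\{X_0,X\}$ and $a'<\psi(X')$, then $(X',-a')\notin C$. Theorem 2.4 (ii) therefore gives $Z\in\mathcal Z$, $z\ge0$ and $c>0$ with

$$E[ZY]-z\psi(Y)\le E[ZX']-za'-c\qquad\text{for all }Y\in\operatorname{dom}\psi.\tag{2.6}$$

First take $X'=X_0$. Inserting $Y=X_0$ shows that $z>0$. Hence $Z_0:=Z/z\in\mathcal Z$ satisfies $\psi^*(Z_0)<\infty$.

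Now take $X'=X$ and $a'=a$. If $z>0$, then $Z/z$ satisfies (2.5). If $z=0$, we add $n$ times (2.6) to the inequality $E[Z_0Y]\le\psi(Y)+\psi^*(Z_0)$, using (2.1). This gives

$$\psi^*(Z_0+nZ)\le\psi^*(Z_0)+n(E[ZX]-c),$$

and consequently

$$E[(Z_0+nZ)X]-\psi^*(Z_0+nZ)\ge E[Z_0X]-\psi^*(Z_0)+nc.$$

So $Z_0+nZ$ satisfies (2.5) for large $n$.

Conversely, assume (ii). On $L^1(\mathbb Q)$, each term in (2.3) is either a continuous monotone affine function or a constant $\pm\infty$. Thus $\psi|_{L^1(\mathbb Q)}$ is convex, monotone and norm-l.s.c. for every $\mathbb Q\sim\mathbb P$. Any two random variables lie in a common $L^1(\mathbb Q)$, so $\psi$ is convex and monotone. If $X_n\to X$ a.s., choose $\mathbb Q$ with $\sup_n|X_n|\in L^1(\mathbb Q)$. Then $X_n\to X$ in $L^1(\mathbb Q)$, and hence $\psi(X)\le\liminf_n\psi(X_n)$. Passing to a.s. convergent subsequences shows that $\psi$ is l.s.c. □

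Although $\psi^*$ need not have closed level sets, it can still be used to dualize optimization problems. The constraint sets below are the convexly compact subsets of $L^0_+$ studied in [16].

**Corollary 2.5.** *Let $\psi:L^0\to(-\infty,\infty]$ be convex, monotone and l.s.c. with $\operatorname{dom}\psi\ne\emptyset$. Let $K\subset L^0_+$ be non-empty, closed, convex and bounded in probability. Then*

$$\min_{X\in K}\psi(-X)=\sup\Big\{-\psi^*(Z)-\sup_{X\in K}E[ZX]\ \Big|\ Z\in L^\infty_+,\ \psi^*(Z)\in\mathbb R\Big\}.$$

*Proof.* The function $\varphi(W):=\inf_{X\in K}\psi(W-X)$ is convex and monotone, with non-empty domain. Let $W_n\to W$ a.s. and $X_n\in K$. Apply (K) to $(X_n)$ and use the same convex weights for $(W_n)$. This produces $X\in K$ with

$$\psi(W-X)\le\limsup_n\psi(W_n-X_n).$$

Hence the infimum defining $\varphi$ is attained, $\varphi>-\infty$, and $\varphi$ is l.s.c.

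Fix $\xi\in\operatorname{dom}\psi$. By theorem 2.1, $\varphi(0)$ is the supremum of $-\varphi^*(Z)$ over those $Z\in L^\infty_+$ with $Z\xi\in L^\infty$ and $\varphi^*(Z)\in\mathbb R$. Any such $Z$ satisfies $\psi^*(Z)>-\infty$. For $X\in K$ and $Y\in\operatorname{dom}\psi$ with $E[ZY]>-\infty$, the bound $\varphi(Y+X)\le\psi(Y)$ gives

$$\varphi^*(Z)\ge E[ZY]+E[ZX]-\psi(Y).$$

Therefore $\varphi^*(Z)\ge\psi^*(Z)+\sup_{X\in K}E[ZX]$, which proves "$\le$". The reverse inequality follows from (2.2). □

**Remark 2.6.** Theorem 2.4 also covers quasiconvex functions, in the form known for locally convex spaces [5]. If $\psi$ is monotone and all sets $\{\psi\le k\}$ are closed and convex, then

$$\psi(X)=\sup_{Z\in L^\infty_+}\inf\{\psi(Y)\mid Y\in L^0,\ E[ZY]\ge E[ZX]\}.$$

Here "$\ge$" follows by taking $Y=X$. For $k<\psi(X)$, the infimum is at least $k$ if $Z$ separates $X$ from $\{\psi\le k\}$. If that set is empty, take $Z=0$. ◇

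### 2.2 Bipolar Sets and Separating Measures

**Theorem 2.7.** *Let $C\subset L^0$ be closed, convex and monotone with $0\in C$, and let $C^\circ:=\{Z\in L^\infty_+\mid E[ZY]\le1\text{ for all }Y\in C\}$. Then*

$$C=\{X\in L^0\mid E[ZX]\le1\text{ for all }Z\in C^\circ\}.$$

*Proof.* The inclusion "$\subset$" holds by definition. For $X\notin C$, theorem 2.4 (ii) provides $Z\in L^\infty_+$ and $t\in\mathbb R$ with $0\le\sup_{Y\in C}E[ZY]<t<E[ZX]$. Then $Z/t\in C^\circ$ and $E[(Z/t)X]>1$. □

**Theorem 2.8.** *For $C$ as in theorem 2.7 the following are equivalent.*

(i) *For each $A\in\mathcal F$ with $\mathbb P(A)>0$ there is $t>0$ with $t1_A\notin C$.*

(ii) *There is $\mathbb Q\sim\mathbb P$ with bounded density such that $\sup_{Y\in C}E_{\mathbb Q}[Y]<\infty$.*

*In this case $\mathbb Q$ can be chosen so that each member of a given sequence $(\xi_n)\subset L^0$ is integrable. In particular, a closed convex monotone cone $C\ni0$ satisfies $C\cap L^0_+=\{0\}$ if and only if there is $\mathbb Q\sim\mathbb P$ with bounded density such that*

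$$E_{\mathbb Q}[Y^+]\le E_{\mathbb Q}[Y^-]\qquad\text{for all }Y\in C.$$

*Proof.* Clearly (ii) implies (i). For the converse we use the classical exhaustion argument [8, 15]. Choose constants $a_n>0$ such that $\xi:=\sum_na_n|\xi_n|$ is a.s. finite. By (2.1) and monotone convergence, the set

$$\mathcal Z:=\{Z\in C^\circ\mid Z(1+\xi)\le1\}$$

is stable under countable convex combinations. It therefore contains an element $\bar Z$ which maximizes $\mathbb P(Z>0)$.

Suppose that $A:=\{\bar Z=0\}$ has positive probability. Separating some $t1_A\notin C$ from $C$ by theorem 2.4 (ii), and multiplying by a small constant, we find $Z\in\mathcal Z$ with $E[Z1_A]>0$. Then $(Z+\bar Z)/2$ contradicts maximality. Hence $\bar Z>0$, and $d\mathbb Q/d\mathbb P:=\bar Z/E[\bar Z]$ has the required properties.

For a cone, (i) is equivalent to $C\cap L^0_+=\{0\}$, and the supremum in (ii) is either $0$ or $\infty$. □

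**Remark 2.9.** Theorem 2.7 is the bipolar identity of [9, theorem 2.6], without the assumption that each $X\in C$ has a truncation $X\vee(-n)$ in $C$. Theorem 2.8 is a version for all of $L^0$ of the theorems of Kreps [8] and Yan [15]. Earlier versions concern cones in Banach ideal spaces [14], or ask for a measure under which the entire cone is integrable [2]. See also [13] for markets with semi-static trading. In theorem 2.8 the set need not lie in any $L^1(\mathbb Q)$, and a single measure controls all of its elements whose losses are integrable under that measure. ◇

### 2.3 Examples

The first example is an application of theorem 2.1. The other two mark its limits.

**Example 2.10.** (*Superhedging with Unbounded Losses*) Let $G\subset L^0$ be any convex cone of trading gains with $0\in G$. Let $C$ be the closure of $G-L^0_+$, and assume $1\notin C$. Define

$$\pi(X):=\inf\{x\in\mathbb R\mid X-x\in C\}.$$

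If $\pi(X)=-\infty$, then $(X+n)/n\in C$ for all $n$, and so $1\in C$. Hence $\pi>-\infty$. Moreover, $\pi$ is convex and monotone, with closed level sets $\{\pi\le k\}=k+C$. On $L^\infty_+$ its conjugate is the indicator of

$$\mathcal M:=\{Z\in L^\infty_+\mid E[Z]=1,\ E[ZY]\le0\text{ for all }Y\in C\}.$$

Theorem 2.1 yields $\pi(X)=\sup_{Z\in\mathcal M}E[ZX]$ for all $X\in L^0$.

Condition (1.2) fails already for $G=\{h(S-1)\mid h\in\mathbb R\}$ with $S$ log-normal. Here $G-L^0_+$ is closed: if $Y_n\le h_n(S-1)$ and $Y_n$ converges a.s., then $(h_n)$ is bounded because $S-1$ takes both signs. The short position $X=1-S$ is bounded above, and $\pi(X)\le0$. On the other hand, $x+h(S-1)\ge X\vee(-n)$ forces $h\ge0$, by letting $S\to\infty$, and then $x\ge1$, by letting $S\to0$. Thus $\pi(X\vee(-n))=1$ for every $n$. ◇

**Example 2.11.** (*Monotonicity Cannot Be Dropped*) Let $k_n:=2^{n+1}$, and equip $\Omega:=\prod_{n\ge1}\{1,\dots,k_n\}$ with the product of the uniform distributions. We construct a closed subspace $V\subset L^0$ such that

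$$1\notin V,\quad\text{and for every measurable }\sigma:\Omega\to\{-1,1\}\text{ there is }Y\in V\text{ with }\sigma Y\ge1.\tag{2.7}$$

Let $\mathcal F_n$ be generated by the first $n$ coordinates, and put $S_n(\omega):=(2k_n)^{\omega_n}$. Define $V$ as the closure of the space of finite sums $\sum_{n\le N}H_nS_n$, where $H_n$ is $\mathcal F_{n-1}$-measurable.

For $x,h\in\mathbb R$, the inequality $|x+h(2k_n)^j|<(1-1/k_n)|x|$ implies

$$|x|/k_n<|h|(2k_n)^j<2|x|,$$

so it holds for at most one integer $j$. Hence $X_n:=1+\sum_{i\le n}H_iS_i$ satisfies

$$\mathbb P\big(|X_n|<(1-1/k_n)|X_{n-1}|\big)\le1/k_n.$$

Since $\sum_n1/k_n=1/2$ and $\prod_n(1-1/k_n)\ge1/2$, we get $\mathbb P(|X_N|\ge1/2)\ge1/2$. Thus $-1\notin V$, and so $1\notin V$.

Given $\sigma$, let $\sigma_n$ be the sign of $E[\sigma\mid\mathcal F_{n-1}]$, with $\operatorname{sign}0:=1$. By martingale convergence, almost surely $\sigma_n=\sigma$ for all large $n$. In the manner of a doubling strategy, put

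$$Y_0:=0,\qquad Y_n:=Y_{n-1}+\sigma_n(1-\sigma_nY_{n-1})^+S_n.$$

As $S_n\ge1$, we have $\sigma_nY_n\ge1$. Therefore $Y_{n+1}=Y_n$ on $\{\sigma_{n+1}=\sigma_n\}$. So $(Y_n)$ is a.s. eventually constant, and its limit $Y\in V$ satisfies $\sigma Y\ge1$. This proves (2.7).

The function $\psi:=\delta(\cdot\mid V)$ is convex and l.s.c. Applying (2.7) to $\sigma=\operatorname{sign}Z$ and scaling $Y$, we see that $\psi^*_{\mathbb Q}(Z)=\infty$ for all $Z\in L^0\setminus\{0\}$ and all $\mathbb Q\sim\mathbb P$. Thus the right side of (2.3) vanishes identically, even if $Z$ ranges over $L^0$, whereas $\psi(1)=\infty$.

This conclusion concerns the conjugate of [9], in which elements with $E[ZY]=\infty$ are counted. We do not know whether monotonicity can be dropped if signed $Z$ are admitted and the conjugate is formed only over those $Y$ with $ZY\in L^1$. ◇

**Example 2.12.** (*Localization Fails under Every Measure*) Keep the space and the subspace $V$ of example 2.11. Take two copies of $\Omega$ with equal weights, and write random variables on their union as pairs $(f,g)$. The set

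$$C:=\{(f,g)\mid f\le Y\le-g\text{ for some }Y\in V\}$$

is a monotone convex cone containing $0$. To see that it is closed, let $(f_n,g_n)\to(f,g)$ a.s., with $f_n\le Y_n\le-g_n$ and $Y_n\in V$. Then $|Y_n|\le\eta:=\sup_n(|f_n|+|g_n|)<\infty$. Applying (K) to $Y_n+\eta$ gives $Y\in V$ with $f\le Y\le-g$. Hence theorem 2.1 applies to $\psi:=\delta(\cdot\mid C)$.

We claim that for every equivalent $\mathbb Q$ on the doubled space there is $Z\in L^\infty_+$ with

$$\sup_{W\in C\cap L^1(\mathbb Q)}E_{\mathbb Q}[ZW]=0\qquad\text{but}\qquad\psi^*_{\mathbb Q}(Z)=\infty.\tag{2.8}$$

Let $q_1\,d\mathbb P$ and $q_2\,d\mathbb P$ be the restrictions of $\mathbb Q$ to the two copies, and put $q:=q_1\wedge q_2$. The subspace $V\cap L^1(q\,d\mathbb P)$ is norm closed and does not contain $1$. By the Hahn–Banach theorem, there is $U\in L^\infty\setminus\{0\}$ with $E[qUY]=0$ for all $Y$ in this subspace. Put

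$$Z:=(qU^+/q_1,\ qU^-/q_2).$$

If $(f,g)\in C\cap L^1(\mathbb Q)$, then an associated $Y\in V$ lies in $L^1(q\,d\mathbb P)$, and

$$E_{\mathbb Q}[Z\cdot(f,g)]=E[qU^+f]+E[qU^-g]\le E[qUY]=0.$$

On the other hand, (2.7) with $\sigma=\operatorname{sign}U$ gives $(Y,-Y)\in C$ with $Z\cdot(Y,-Y)\ge Z$. Since $C$ is a cone, (2.8) follows.

Thus the identification of the conjugates over $L^1(\mathbb Q)$ and over $L^0$, on which the proof in [9] rests, fails here for every $\mathbb Q$. Furthermore, by theorem 2.1 the convex cone $\{Z'\in L^\infty_+\mid\psi^*_{\mathbb Q}(Z')\le0\}$ has polar $C\cap L^1(\mathbb Q)$ in $L^1(\mathbb Q)$. By the classical bipolar theorem, $Z$ lies in its $\sigma(L^\infty,L^1(\mathbb Q))$-closure. So this level set is closed neither in that topology nor in the coarser topology $\sigma(L^\infty,L^\infty)$ defined by $\mathbb Q$. ◇

## 3 The Function $F$ and Compound Poisson Sums

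The proof of theorem 2.4 replaces the product $wy$ by a bounded function which is concave in $w$. For $b>0$, put $\kappa:=(1+b)^2$ and

$$F(w,y):=\min\big\{w(e^y-1),\ \kappa\,((wy^+)\wedge1)\big\},\qquad w\in[0,1],\ y\in\mathbb R.$$

**Lemma 3.1.** (i) *$F$ is continuous, concave in $w$, and satisfies $-1\le F\le\kappa$ and $F(0,y)=0$.*

(ii) *For $\lambda>0$ we have $\lambda^{-1}F(w,\lambda y)\le\kappa wy^+$, and $\lambda^{-1}F(w,\lambda y)\to wy$ as $\lambda\downarrow0$.*

(iii) *$(e^{wy}\wedge\kappa)-1\le F(w,y)$.*

*Proof.* Part (i) and the bound in (ii) follow from the definition. The limit in (ii) is $\min\{wy,\kappa wy^+\}=wy$. For (iii), convexity of the exponential gives $e^{wy}-1\le w(e^y-1)$. The function $x\mapsto(e^x\wedge\kappa)-1$ is non-positive for $x\le0$, is $\kappa$-Lipschitz, and is at most $\kappa$. It is therefore bounded above by $\kappa(x^+\wedge1)$. □

The point of the next proposition is that $F$ and the additive constant do not depend on the number, the sizes or the intensities of the jumps.

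**Proposition 3.2.** *Let $y_1,\dots,y_n\in\mathbb R$. Let $N_1,\dots,N_n$ be independent Poisson variables with means $\nu_1,\dots,\nu_n\ge0$ under a probability $\mathbb P'$, with expectation $E'$. Then $S:=\sum_iN_iy_i$ satisfies*

$$E'[S^+\wedge b]\le3+\max_{0\le w\le1}\sum_{i=1}^n\nu_iF(w,y_i).$$

*Proof.* Denote the maximum by $\Gamma$. Taking $w=0$ shows that $\Gamma\ge0$. Put

$$L:=\log\kappa,\qquad h(x):=e^{(x\wedge L)/2}-1,\qquad v(w):=\sum_i\nu_ih(wy_i)^2.$$

Since $2h(x)+h(x)^2=(e^x\wedge\kappa)-1$, lemma 3.1 (iii) gives

$$2\sum_i\nu_ih(wy_i)\le\Gamma-v(w),\qquad w\in[0,1].\tag{3.1}$$

We now choose $w$. If $v(1)\le b$, take $w=1$. Otherwise, as $v$ is continuous and $v(0)=0$, take $w\in(0,1)$ with $v(w)=b$. In both cases $w>0$,

$$v(w)\le b,\qquad\text{and}\qquad v(w)+ws\ge s\quad\text{for all }s\in[0,b].\tag{3.2}$$

Let $A$ be the event that $N_i\ge1$ for some $i$ with $wy_i>L$. For each such index $h(wy_i)=b$. Hence

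$$\mathbb P'(A)\le\sum_{i:\,wy_i>L}\nu_i\le\frac{v(w)}{b^2}\le\frac1b.$$

Outside $A$ we have $wS=\sum_iN_i((wy_i)\wedge L)$. Using $E'[e^{tN_i}]=\exp(\nu_i(e^t-1))$, independence and (3.1), we obtain

$$E'\big[e^{wS/2}1_{A^c}\big]\le\exp\Big(\sum_i\nu_ih(wy_i)\Big)\le e^{(\Gamma-v(w))/2}.$$

For $s\in[0,b]$, Markov's inequality and (3.2) now yield

$$\mathbb P'(\{S>s\}\cap A^c)\le e^{(\Gamma-v(w)-ws)/2}\le e^{(\Gamma-s)/2}.$$

Consequently,

$$E'[S^+\wedge b]=\int_0^b\mathbb P'(S>s)\,ds\le1+\int_0^\infty\big(1\wedge e^{(\Gamma-s)/2}\big)\,ds=3+\Gamma.\qquad\square$$

## 4 Proof of theorem 2.4

Steps 1 to 3 prove part (i), and step 4 proves part (ii). Given $c<d$, choose $T>0$ so large that

$$d-\frac{m}{\sqrt T}-\frac4T\ge c.\tag{4.1}$$

Let $F$ and $\kappa$ be as in section 3, with $b:=mT$. The set $\mathcal K:=\{Z\in L^2\mid0\le Z\le1\}$ is convex and weakly compact in $L^2$. For $\lambda\in(0,1]$ and $Y\in D$ define

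$$\Phi_{\lambda,Y}(Z):=\lambda^{-1}E[F(Z,\lambda Y)],\qquad Z\in\mathcal K.$$

By lemma 3.1 (i) and bounded convergence, $\Phi_{\lambda,Y}$ is finite, concave and norm continuous on $\mathcal K$. It is therefore weakly upper semi-continuous.

*step 1:* Let $\lambda_1,\dots,\lambda_n\in(0,1]$ and $Y_1,\dots,Y_n\in D$, and let $p_1,\dots,p_n\ge0$ have sum $1$. We show that some $Z\in\mathcal K$ satisfies

$$\sum_ip_i\Phi_{\lambda_i,Y_i}(Z)\ge c.\tag{4.2}$$

On an auxiliary probability space, with expectation $E'$, take independent Poisson variables $N_i$ with means $\nu_i:=Tp_i/\lambda_i$. Put

$$\Lambda:=\sum_iN_i\lambda_i,\qquad S:=\sum_iN_i\lambda_iY_i.$$

Then $\Lambda$ has mean $T$ and variance $T\sum_ip_i\lambda_i\le T$, so $E'|\Lambda-T|\le\sqrt T$.

Fix a realization of $(N_1,\dots,N_n)$. If $\Lambda>0$, then $S/\Lambda\in D$ by convexity, and hence

$$E[S^+\wedge(m\Lambda)]\ge d\Lambda.$$

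This inequality is trivial if $\Lambda=0$. Since $S^+\wedge b\ge S^+\wedge(m\Lambda)-m|\Lambda-T|$, Tonelli's theorem gives

$$E\big[E'[S^+\wedge b]\big]\ge dT-m\sqrt T.\tag{4.3}$$

Next fix real-valued versions of the $Y_i$, and put

$$\Gamma(\omega):=\max_{0\le w\le1}\sum_i\nu_iF(w,\lambda_iY_i(\omega)).$$

By continuity this is also the supremum over rational $w$, so $\Gamma$ is measurable and bounded. Enumerate the rationals in $[0,1]$, and let $Z(\omega)$ be the first one at which the sum exceeds $\Gamma(\omega)-1$. Then $Z\in\mathcal K$. For each $\omega$ we apply proposition 3.2 with $y_i=\lambda_iY_i(\omega)$. Together with (4.3) this yields

$$T\sum_ip_i\Phi_{\lambda_i,Y_i}(Z)=E\Big[\sum_i\nu_iF(Z,\lambda_iY_i)\Big]\ge E[\Gamma]-1\ge dT-m\sqrt T-4.$$

Now (4.2) follows from (4.1).

*step 2:* We show that a single $Z\in\mathcal K$ satisfies

$$\Phi_{\lambda,Y}(Z)\ge c\qquad\text{for all }\lambda\in(0,1]\text{ and }Y\in D.\tag{4.4}$$

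The sets $\{Z\in\mathcal K\mid\Phi_{\lambda,Y}(Z)\ge c\}$ are weakly compact, so it suffices to treat finitely many pairs $(\lambda_i,Y_i)$, $i\le n$. Consider

$$M:=\{a\in\mathbb R^n\mid\text{there is }Z\in\mathcal K\text{ with }a_i\le\Phi_{\lambda_i,Y_i}(Z)\text{ for all }i\}.$$

This set is non-empty. It is convex by concavity, and closed by weak compactness and upper semi-continuity. If $(c,\dots,c)\notin M$, strict separation in $\mathbb R^n$ gives $p\ne0$ with

$$\sup_{a\in M}\sum_ip_ia_i<c\sum_ip_i.$$

As $M-\mathbb R^n_+\subset M$, all $p_i$ are non-negative. After normalizing their sum to $1$, this contradicts step 1. Hence (4.4) holds for some $Z\in\mathcal K$.

*step 3:* Let $Z$ satisfy (4.4), and let $Y\in D$. If $E[ZY^+]=\infty$, then (2.4) is trivial. Otherwise, by lemma 3.1 (ii), the random variables $kF(Z,Y/k)$, $k\in\mathbb N$, have the integrable majorant $\kappa ZY^+$ and converge a.s. to $ZY$. Fatou's lemma gives

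$$E[ZY]\ge\limsup_{k\to\infty}\Phi_{1/k,Y}(Z)\ge c.$$

This proves (2.4), and hence part (i).

*step 4:* In the setting of part (ii), put

$$r:=(1+|X|+|\xi|)^{-1},\qquad D:=\{r(X-Y)\mid Y\in C\}.$$

The set $D$ is non-empty and convex. We claim that $d:=\inf_{W\in D}E[W^+\wedge1]$ is positive. If not, there are $Y_n\in C$ such that $r(X-Y_n)^+$, and hence $(X-Y_n)^+$, tends to $0$ in probability. By monotonicity, $X\wedge Y_n=X-(X-Y_n)^+$ belongs to $C$. Closedness then gives $X\in C$, a contradiction.

Apply part (i) with $m=1$ and $c=d/2$, call the resulting density $U$, and put $Z:=rU$. Then $0\le Z\le r$ and

$$E[Z(Y-X)^+]\le E[Z(Y-X)^-]-c\qquad\text{for all }Y\in C.$$

By (2.1) this means $E[Z(Y-X)]\le-c$. Since $ZX$ is bounded, we conclude that $E[ZY]\le E[ZX]-c$ for all $Y\in C$. □
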